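# Tracking the Best Response at a Square-Root Rate in Adaptive Cyber Defense

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the model of Zhu, Hu and Liu, in which a defender observes only its own utility and an attacker may revise the attack at time $t$ with probability $\epsilon(t)$. Their main theorem asserts convergence to the best response, without a rate, for a defender tuned to a diminishing $\epsilon$. We give an algorithm which is told nothing about $\epsilon$. Suppose that $\epsilon$ is non-increasing and that the attacker satisfies a drift condition, as does every Markov attacker that is irreducible under each defense. Then the defense at time $t$ fails to be a best response with probability $O\big(\sqrt{\epsilon(\lfloor t/4\rfloor)+1/t}\big)$. This holds at every instant and under i.i.d. noise of arbitrary unknown law. A variant which is given a non-increasing upper bound on $\epsilon$ attains the corresponding rate against every history-dependent attacker. For rates such as $t^{-\beta}$, $0<\beta\le1$, and Gaussian or zero noise, the square-root rate is optimal in the worst case. When $\epsilon$ is unknown, convergence cannot be guaranteed if either monotonicity or the drift condition is omitted.

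**General Terms:** Algorithms, security, theory

**Keywords:** Adaptive cyber defense, reinforcement learning, last-iterate convergence

## 1. INTRODUCTION

A defense which suits today's attack may be useless against tomorrow's. Adaptive cyber defense therefore reconfigures a system while the attack is under way. The defender rarely sees the attack itself and must judge each configuration by its measured effect. Frequent experiments waste time on poor defenses, while rare experiments let a change of attack go unnoticed.

Zhu, Hu and Liu [17] formalized this problem for an attacker who explores with a diminishing probability $\epsilon(t)$. Their Theorem 4.1 states that a reinforcement learning rule deploys a best response with probability tending to one. It assumes exact measurements, an irreducible and aperiodic Markov attacker, and a defender whose exploration rate exceeds that of the attacker. The defender thus needs prior information about $\epsilon$, and no rate is given.

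In this paper, we ask how fast the probability $\mathrm{err}(t)$ of missing the best response at time $t$ can decay, and what the defender has to know.

**Contributions.** Let $n$ be the number of defenses. Let $\gamma\in(0,1]$ measure the reliability of one noisy comparison of two defenses (Section 3.2); without noise, $\gamma=1$. Our algorithms know neither $\gamma$, the noise law nor the utility function.

- We first assume that a non-increasing bound $\eta\ge\epsilon$ is known. Against every history-dependent attacker, we bound $\mathrm{err}(t)$ with leading term $C\gamma^{-1}\sqrt{n\delta}$, where $\delta=\eta(\lfloor t/2\rfloor)+1/t$ and $C$ is absolute (Theorem 4.1).
- Our main result removes all knowledge of $\epsilon$. If $\epsilon$ is non-increasing and the attacker satisfies a drift condition with an unknown constant $\mu$, the leading term is $C\gamma^{-1}\sqrt{n\mu\delta}$, where $\delta=\epsilon(\lfloor t/4\rfloor)+1/t$ (Theorem 5.1).
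- We prove worst-case lower bounds for Gaussian or zero noise (Theorem 6.1). For regular rates such as $t^{-\beta}$, $0<\beta\le 1$, the dependence on $\epsilon$, $n$ and $\gamma$ is optimal up to an absolute constant. The factor $\sqrt\mu$ is necessary for algorithms that adapt optimally to the rate, and neither hypothesis of the main result can be omitted.

## 2. RELATED WORK

Hu, Zhu, Chen and Liu [6] extend [17] to multi-player games with i.i.d. noise and quantify the convergence to stochastically stable states. All their players follow the same learning rule with coordinated exploration rates. Last-iterate results for games also provide convergence to the best response against an opponent whose policy converges; see, e.g., [16]. Our attacker follows no prescribed rule, and the attacks need not converge.

Our problem is also a non-stationary bandit problem. With an unknown number $S$ of changes in $T$ rounds, regret $\tilde O(\sqrt{n(S+1)T})$ is attainable for stochastic rewards [1, 2, 13] and against oblivious adversaries [15]. Adaptive adversaries force trade-offs between regret guarantees [10, 12]. These results concern sums over time and do not control a given instant. Theorem 6.1(c) shows that the distinction matters: convergence at every instant is impossible on a class of oblivious problems with $o(T)$ expected changes. We are not aware of an earlier optimal per-instant rate in this model.

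Several of our ingredients are known. Li, Hsieh and Huang [9] let exploration decay as the inverse square root of the time since the last alarm. Theirs is the closest algorithm, and it has regret $O(\sqrt{n(S+1)T\log T})$ when the changes are sufficiently separated. Random restarts against geometric change times appear in [5]. Gambler's-ruin contests between an incumbent and a challenger are used in dueling bandits [3, 7], and detection by repeated sequential tests goes back to Page [11]. Our lower bounds adapt the hidden-change argument of [4, 14]. What is new is the per-instant analysis, in particular Lemmas 4.4 and 5.1, and the resulting matching bounds.

## 3. PROBLEM FORMULATION

### 3.1 The system model

Let $\mathcal D$ be a set of $n\ge2$ defenses and $\mathcal A$ a finite set of attacks. As in [17], the defender wants the utility $U:\mathcal D\times\mathcal A\to\mathbb R$ to be small. At instant $t=0,1,\dots$, it deploys $d(t)$ against the attack $a(t)$ and observes only
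$$u(t)=U(d(t),a(t))+w(t).$$
The real random variables $w(t)$ are identically distributed, and each is independent of everything preceding it. No moments are assumed.

At the end of instant $t$, an independent coin lets the attacker *explore* with a deterministic probability $\epsilon(t)$. Without exploration, $a(t+1)=a(t)$. Upon exploration, the attacker selects $a(t+1)$ by any randomized rule. This rule may use the entire past, including the defender's past random choices, and it may keep the current attack.

A *Markov attacker* draws $a(t+1)$ from a fixed kernel $Q_{d(t)}(a(t),\cdot)$ upon exploration. The model of [17] is that of a Markov attacker with $w\equiv0$.

### 3.2 Adaptive cyber defense

Let $BR(a)\triangleq\arg\min_dU(d,a)$, where ties are allowed, and
$$\mathrm{err}(t)\triangleq\mathbb P\big(d(t)\notin BR(a(t))\big).$$
A defense is *dominant* if it belongs to $BR(a)$ for every $a$. Let $\Delta$ be the least positive value of $U(d,a)-\min_{d'}U(d',a)$; if there is none, the problem is trivial. For independent copies $w,w'$ of the noise, define
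$$\gamma\triangleq\mathbb P(|w-w'|<\Delta).$$
Some interval of length $\Delta/2$ carries positive noise mass, so $\gamma>0$.

The conclusion stated in Theorem 4.1 of [17] is
$$\lim_{t\to\infty}\mathbb P\big(d(t)\in BR(a(t)),\ d(t+1)=d(t),\ a(t+1)=a(t)\big)=1.\tag{1}$$

**Remark 3.1.** The hypotheses in [17] do not suffice for the algorithm given there. Take ten defenses and ten attacks with $BR(a)=\{a\}$. As in the simulations of [17], let the attacker move to a uniformly chosen other attack at rate $t^{-1/2}$, and let the defender explore at rate $3t^{-1/2}$ for large $t$. All the hypotheses hold.

If (1) held, then $d(s-1)=d(s)=a(s)$ with probability tending to one. In the next $\lfloor\sqrt s\rfloor$ instants, with probability tending to $e^{-4}$, the attacker explores exactly once and the defender never does. That algorithm then keeps its defense, which is no longer a best response. This contradicts (1). Our proofs use no result of [17]. •

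### 3.3 A motivating example

In the Heartbleed example of [17], a defense is a set of guarded heap pages, and an attack specifies which part of the heap is read. When the attacker moves between two unguarded regions, the defender's measurements may stay the same even though a different placement of guards has become optimal. The defender can discover this only by trying other placements. Such hidden changes underlie the lower bounds in Section 6.

## 4. RESTARTED REINFORCEMENT LEARNING ALGORITHM

In this section, the defender has an upper bound $\eta$ on the exploration rate. The lemmas are stated so that Section 5 can reuse them.

### 4.1 Algorithm

The defender stores an *incumbent* $b$ and a *counter* $x\ge n$. Occasionally it opens a *trial*, in which it alternates between $b$ and a random challenger $c$ and keeps score. The challenger is dropped as soon as it trails, and it is *promoted* to incumbent if it builds a large lead. Let
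$$p(x)\triangleq\sqrt{n/x},\qquad H(x)\triangleq\lceil x^{1/8}\rceil .$$
In Algorithm 1, sample is uniform sampling and sign(0) is a fair random sign.

**Algorithm 1: Restarted reinforcement learning algorithm**

```
1  b ← any defense; x ← n; no trial is running;
2  for t = 0, 1, 2, ... do
3      if no trial is running then, with prob. p(x),
4          open a trial: c ← sample(D \ {b}); z ← x; j ← 0; S ← 0;
5      deploy c if t is the 2nd, 4th, ... instant of a trial, else b;
6      observe u(t); x ← x + 1;
7      if the challenger was deployed then
8          j ← j + 1; S ← S + sign(u(t−1) − u(t));
9          if S ≥ sqrt(10 j ln z) then
10             b ← c; x ← n; close the trial;            (promotion)
11         else if S = −1 or j = H(z) then close the trial;
12     with prob. η(t): x ← n; close any running trial;  (restart)
```

### 4.2 Analysis

Throughout, $C$ denotes absolute constants. The letter $K$ denotes constants depending only on $n$ and $\gamma$, and in Section 5 also on $\mu$. Both may change from line to line.

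Let $b(t)$ and $x(t)$ be the values at the beginning of instant $t$. Let $\mathcal F_t$ be the past at that moment, including $a(t)$. The instant is *free* if no trial is running at its beginning; then $d(t)=b(t)$. A trial opened with counter $z$ lasts at most $2H(z)$ instants, and $H(z)\le\min\{z,2z^{1/8}\}$. Put $R(t)=0$ if $t$ is free, and otherwise $R(t)=2H(z)$ for the running trial. The system is *frozen at $a$* if the attack stays equal to $a$ and there are no restarts.

The first lemma describes a single trial.

**Lemma 4.1.** *Let the system be frozen at $a$. Consider a trial opened with incumbent $b$, challenger $c$ and counter $z$.*

*(a) If $U(c,a)\ge U(b,a)$, a promotion has probability at most $z^{-4}$.*

*(b) If $b\in BR(a)$ and $c\notin BR(a)$, the length of the trial is stochastically dominated by a variable $L$. Its law depends only on $\gamma$, it has an exponential tail, and $\mathbb EL=2/\gamma$.*

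*(c) There is $z_0=z_0(\gamma)$ such that, if $b\notin BR(a)$, $c\in BR(a)$ and $z\ge z_0$, then with probability at least $\gamma/2$ the trial ends in a promotion within $100\gamma^{-2}\ln z$ instants.*

**Proof:** The increments of $S$ are i.i.d. signs. Let $S_j$ be their partial sums, continued beyond the trial, and let $g=U(b,a)-U(c,a)$. Since $w-w'$ is symmetric, the mean increment is odd in $g$ and equals $\mathbb P(-g<w-w'\le g)$ for $g\ge0$. It is thus at least $\gamma$ when $g\ge\Delta$.

In (a) the mean is non-positive. Hoeffding's inequality gives $\mathbb P(S_j\ge\sqrt{10j\ln z})\le z^{-5}$, and we sum over $j\le H(z)\le z$.

In (b) the mean is at most $-\gamma$. Let $L$ be twice the hitting time of $-1$ for a $\pm1$ walk with mean increment $-\gamma$. Then $\mathbb P(L>2k)\le e^{-\gamma^2k/2}$, and $\mathbb EL=2/\gamma$ by Wald's identity.

In (c) the mean is at least $\gamma$. By the gambler's ruin formula, the walk never hits $-1$ with probability at least $2\gamma/(1+\gamma)\ge\gamma$. Let $J=\lceil40\gamma^{-2}\ln z\rceil$. Then
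$$\sqrt{10J\ln z}\le\gamma J/2,\qquad \mathbb P(S_J<\gamma J/2)\le e^{-\gamma^2J/8}\le z^{-5}.$$
For large $z$ we have $J\le H(z)$ and $z^{-5}\le\gamma/2$. Since $2J\le100\gamma^{-2}\ln z$, the claim follows. •

The next lemma bounds the time lost before a promotion, even when the attack moves.

**Lemma 4.2.** *Suppose that from time $r$ on there are no restarts and the exploration probabilities are at most $\epsilon_*\le1/2$. Let $X\ge\max\{n,z_0\}$ and $\ell\ge1$ be integers. Condition on $\mathcal F_r$ and assume $X\le x(r)\le4X-\ell$.*

*Let $I$ consist of the instants of $[r,r+\ell)$ up to and including the first promotion, or of all of them if there is none. Let $N_1$ count the non-free instants in $I$. Let $N_2$ count the free instants $i\in I$ with $b(i)\notin BR(a(i))$. Then*
$$\mathbb EN_1\le2H(4X)\big(1+\ell p(X)\big),\qquad \mathbb EN_2\le\frac{4\sqrt{nX}}{\gamma}\,(4X)^{200\epsilon_*/\gamma^2}.$$

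**Proof:** On $I$ the counter lies in $[X,4X]$. At most one trial is running at $r$, and on average at most $\ell p(X)$ trials are opened in $I$. Each lasts at most $2H(4X)$ instants. This proves the first bound.

Consider an instant counted by $N_2$, with counter $z$. A trial with a best-response challenger is opened there with conditional probability at least $p(4X)/n$. Since $1-\epsilon_*\ge e^{-2\epsilon_*}$, no exploration occurs in the next $\lfloor100\gamma^{-2}\ln z\rfloor$ instants with probability at least $(4X)^{-200\epsilon_*/\gamma^2}$. These coins are independent of the noise and of the defender's coins. By Lemma 4.1(c), the instant opens a trial ending in a promotion with conditional probability at least
$$\pi=\frac{\gamma}{4\sqrt{nX}}(4X)^{-200\epsilon_*/\gamma^2}.$$
At most one instant of $I$ opens such a trial. Hence $\pi\,\mathbb EN_2\le1$. •

We now quantify the recovery from an arbitrary state.

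**Lemma 4.3.** *Let the system be frozen at $a$ and number the instants $1,2,\dots$. Start from any state of the algorithm, with values $b,x,R$, and let*
$$W=Cn\gamma^{-2}x\,\mathbf 1\{b\notin BR(a)\}+K(1+R^2).$$
*For suitable $C,K$ and all $y\ge1$,*
$$\mathbb P\big(d(y)\notin BR(a)\big)\le\frac4\gamma\sqrt{\frac ny}+\frac W{y^2},\qquad \mathbb P(y\text{ belongs to a trial})\le Ky^{-3/8}+\frac W{y^2}.$$

**Proof:** We establish two claims first.

**Claim 1:** Start at a free instant with counter $x'$. Let $\Theta$ count the instants up to and including the next promotion, with $\Theta=0$ if there is none. If the incumbent is in $BR(a)$, then $\mathbb E\Theta^2\le C$. Otherwise a promotion occurs almost surely and $\mathbb E\Theta^2\le Cnx'/\gamma^2+K$.

**Proof:** In the first case, a trial opened with counter $z$ ends within $z-x'+2H(z)\le3z$ instants of the start. Lemma 4.1(a) gives $\mathbb E\Theta^2\le\sum_z9z^{-2}$.

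In the second case, fix $k$ and let $X=x'+\lfloor k/2\rfloor$ and $\ell=\lceil16\sqrt{nX}/\gamma\rceil$. The instants $\lfloor k/2\rfloor+1,\dots,k$ contain $\lfloor k/(2\ell)\rfloor$ disjoint blocks of length $\ell$. As long as no promotion has occurred, Lemma 4.2 applies to each block with $\epsilon_*=0$. It gives $\mathbb EN_2\le\ell/4$. It also gives $\mathbb EN_1\le\ell/4$ once $k\ge k_0(n,\gamma)$.

A block without a promotion has $N_1+N_2=\ell$, so it has conditional probability at most $1/2$. Also $\ell\le25\sqrt{n\max\{x',k\}}/\gamma$. For $k\ge k_0$, the probability of no promotion in $k$ instants is therefore at most
$$2\cdot2^{-\gamma k/(50\sqrt{nx'})}+2\cdot2^{-\gamma\sqrt k/(50\sqrt n)}.$$
Multiplying by $2k+1$ and summing proves the claim. •

**Claim 2:** Let $T$ be the last instant at which a promotion occurs or the initially running trial closes, with $T=0$ if there is no such instant. Then $\mathbb ET^2\le Cn\gamma^{-2}x\mathbf 1\{b\notin BR(a)\}+K(1+R^2)$. After $T$, the incumbent is almost surely in $BR(a)$.

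**Proof:** The initial trial takes at most $R$ instants. It leaves either the incumbent $b$ with counter at most $x+R$, or a new incumbent with counter $n$. Split the remaining time at the promotions into *reigns* $0,1,2,\dots$. Let $\Theta_k$ be the length of reign $k$, set to zero if that reign never begins or never ends. Then $T\le R+\sum_k\Theta_k$. By Claim 1,
$$\mathbb E\Theta_0^2\le Cn\gamma^{-2}x\mathbf 1\{b\notin BR(a)\}+K(1+R),\qquad \mathbb E\Theta_k^2\le K\,\mathbb P(\text{reign }k\text{ begins})\quad(k\ge1).$$

Among $n$ consecutive promotions, at least one fails to decrease $U(\cdot,a)$ strictly. Trials in one reign have distinct counters. By Lemma 4.1(a), $n$ consecutive reigns therefore all end with conditional probability at most $n\sum_{z\ge n}z^{-4}<1/2$. So reign $k$ begins with probability at most $2^{-\lfloor k/n\rfloor}$, and Minkowski's inequality gives the bound. By Claim 1, the final incumbent is almost surely a best response. •

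We have $\mathbb P(T>y/2)\le4\mathbb ET^2/y^2$, so it remains to consider the event $T\le y/2$. There, a trial containing $y$ was opened at some instant $y-j>T$ with a best-response incumbent. If $j\le y/4$, its counter was at least $y-j-T\ge y/4$. At any instant, a trial with such a counter is opened with probability at most $2\sqrt{n/y}$.

An error at $y$ requires such a trial to have a challenger outside $BR(a)$ and to last more than $j$ instants. By Lemma 4.1(b), this has probability at most
$$2\sqrt{n/y}\sum_{j\ge0}\mathbb P(L>j)+\sum_{j>y/4}\mathbb P(L>j)\le\frac4\gamma\sqrt{\frac ny}+\frac K{y^2}.$$

For the second bound, any trial lasting more than $j$ instants has counter $z>(j/4)^8$. Put $j_0=\min\{y^{1/8},y/4\}$. The probability that $T\le y/2$ and $y$ belongs to a trial is at most
$$2(1+j_0)\sqrt{n/y}+\sum_{j>j_0}\sqrt n\,(4/j)^4\le Ky^{-3/8}.\quad\bullet$$

The following lemma reduces the general problem to one moment of the counter. Define
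$$\tilde x(s)\triangleq x(s)\,\mathbf 1\{b(s)\text{ is not dominant}\}.$$

**Lemma 4.4.** *Let $t\ge4$, $\delta\ge1/t$ and $M\ge1$. Suppose that for all $s$ with $\lceil t/2\rceil<s\le t$,*
$$\epsilon(s-1)\le\delta,\qquad\eta(s-1)\le\delta,\qquad\epsilon(s-1)\,\mathbb E\tilde x(s)\le M.$$
*Then $\mathrm{err}(t)\le C\gamma^{-1}\sqrt{nM\delta}+K\delta$. The probability that $t$ belongs to a trial is at most this bound plus $K\delta^{3/8}$.*

**Proof:** A trial opened at $s-j$ and still running at $s$ has $z^{1/8}>j/4$. Since $p(z)(2H(z))^2\le16\sqrt n\,z^{-1/4}$, we have, for every $s$,
$$\mathbb ER(s)^2\le\sum_{j\ge1}16\sqrt n\,(4/j)^2\le K.\tag{2}$$
Let $W(s)=Cn\gamma^{-2}\tilde x(s)+K(1+R(s)^2)$. It bounds the quantity $W$ of Lemma 4.3 whatever $a(s)$ is.

Call $s$ a *break* if an exploration or a restart occurs at the end of instant $s-1$. Let $t_0=\lceil t/2\rceil$. Each $s\in(t_0,t]$ is a break with probability at most $2\delta$. The variable $W(s)$ is independent of the exploration coin of instant $s-1$, and $W(s)\le K$ after a restart. With (2), this yields
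$$\mathbb E\big[W(s)\mathbf 1\{s\text{ is a break}\}\big]\le\epsilon(s-1)\mathbb EW(s)+K\eta(s-1)\le B,\tag{3}$$
where $B\triangleq CnM/\gamma^2+K\delta$.

Let $\tau$ be the last break in $(t_0,t]$, with $\tau=t_0$ if there is none, and let $Y=t-\tau+1$. The absence of breaks after $s$ depends only on coins which are independent of $\mathcal F_s$, of the noise and of the defender's other coins. Given $\mathcal F_s$ and $\tau=s$, the instants $s,\dots,t$ therefore evolve as a frozen system. By Lemma 4.3,
$$\mathrm{err}(t)\le\frac{4\sqrt n}\gamma\,\mathbb EY^{-1/2}+\mathbb E\min\{1,W(\tau)/Y^2\}.\tag{4}$$

If $\tau=t_0$, then $Y\ge t/2\ge1/(2\delta)$. Every other value of $Y$ has probability at most $2\delta$. Thus
$$\mathbb EY^{-1/2}\le\sum_{1\le y<1/(2\delta)}2\delta y^{-1/2}+\sqrt{2\delta}\le3\sqrt{2\delta}.\tag{5}$$

By (2) and $x(t_0)\le n+t$, we have $\mathbb EW(t_0)\le Kt$. So the event $\tau=t_0$ contributes at most $K/t$ to the last term of (4). By (3), the other values of $\tau$ contribute at most
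$$\sum_{y\ge1}\min\{2\delta,B/y^2\}\le\int_0^\infty\min\{2\delta,B/y^2\}\,dy=2\sqrt{2\delta B}.$$
This proves the first assertion. The second follows in the same way from the second bound of Lemma 4.3, since $\mathbb EY^{-3/8}\le C\delta^{3/8}$ by (5) and Jensen's inequality. •

The following theorem places no restriction on how the attacker selects new attacks.

**Theorem 4.1.** *Run Algorithm 1 with a non-increasing $\eta$. Let $t\ge4$, assume $\epsilon(r)\le\eta(r)$ for all $r\ge\lfloor t/2\rfloor$, and put $\delta=\eta(\lfloor t/2\rfloor)+1/t$. Against every attacker,*
$$\mathrm{err}(t)\le\frac C\gamma\sqrt{n\delta}+K\delta .$$
*If moreover $\eta(r)\to0$, then (1) holds.*

**Proof:** Let $\lceil t/2\rceil<s\le t$. The event $x(s)\ge n+k$ excludes restarts in the $k$ instants preceding $s$. By monotonicity, its probability is at most $(1-\eta(s-1))^k$. Hence $\epsilon(s-1)\mathbb Ex(s)\le1+n\delta$, and Lemma 4.4 with $M=1+n\delta$ gives the bound.

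If $\eta(r)\to0$, the same lemma shows that, with probability tending to one, neither $t$ nor $t+1$ belongs to a trial. In that case $d(t+1)=d(t)$. Since $\epsilon(t)\to0$ as well, (1) follows. •

**Remark 4.1.** The defender in [17] is given a sequence $\epsilon_d(t)\to0$ which eventually exceeds $\epsilon(t)$. With $\eta(t)=\sup_{r\ge t}\epsilon_d(r)$, Theorem 4.1 yields (1) from this information alone. The Markov property, irreducibility, aperiodicity, non-summability and the ratio condition of [17] are not needed. •

## 5. SELF-TUNING REINFORCEMENT LEARNING ALGORITHM

We now turn to a defender with no information about $\epsilon$.

### 5.1 Algorithm

**Algorithm 2** is Algorithm 1 with $\eta\equiv0$, that is, without Line 12. Its only input is $\mathcal D$. Only promotions reset the counter, so the attacker's own activity sets the frequency of trials. The risk is that the counter grows too large while the incumbent can still be defeated.

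### 5.2 Analysis

**Assumption 5.1.** *The attacker satisfies:*

*(B1) The sequence $\epsilon(t)$ is non-increasing.*

*(B2) There is $\mu\ge1$ such that each non-dominant defense $b$ admits a function $V_b:\mathcal A\to[0,\mu]$ with the following property. Whenever $d(t)=b\in BR(a(t))$,*
$$\mathbb E\big[V_b(a(t+1))\mid\text{the past, and exploration at }t\big]\le V_b(a(t))-1.$$

**Remark 5.1.** Condition (B2) holds for every Markov attacker whose kernels $Q_b$ are all irreducible. Take $V_b(a)$ to be the expected number of $Q_b$-steps from $a$ to $\{a':b\notin BR(a')\}$. It also holds for every history-dependent attacker whose explorations defeat a deployed non-dominant best response with probability at least $1/\mu$. Take $V_b(a)=\mu\mathbf 1\{b\in BR(a)\}$. •

The following lemma shows that the counter stays on the attacker's time scale.

**Lemma 5.1.** *Run Algorithm 2 under Assumption 5.1. If $s\ge2$ and $\epsilon(\lfloor s/2\rfloor)\le\gamma^2/1000$, then*
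$$\epsilon(s-1)\,\mathbb E\tilde x(s)\le C\mu+K\epsilon(s-1).$$

**Proof:** Write $\theta=\epsilon(s-1)$; we may assume $\theta>0$. Let $X\ge\max\{n,z_0\}$ be a power of two, and let $\ell=\lceil\max\{4\mu/\theta,X^{3/4}\}\rceil$.

**Claim:** There is $X_1=X_1(n,\gamma,\mu)$ such that the following holds for $X\ge X_1$. Let $s/2\le r\le s-\ell$. If $b(r)$ is not dominant and $X\le x(r)\le4X-\ell$, then a promotion occurs in $[r,r+\ell)$ with probability at least $1/2$ given $\mathcal F_r$.

**Proof:** Condition on $\mathcal F_r$ and take $I,N_1,N_2$ from Lemma 4.2. Let $N_0=|I|-N_1-N_2$. It counts the free instants of $I$ at which the incumbent is a best response. Put $v_i=V_{b(r)}(a(i))$ and
$$Z_i=\frac{v_i-v_{i+1}}{\epsilon(i)}.$$
Whether $i$ lies in $I$, and which count it enters, is determined by $\mathcal F_i$. If $i$ is counted by $N_0$, then $b(r)$ is deployed and (B2) gives $\mathbb E[Z_i\mid\mathcal F_i]\ge1$. At every other instant, $\mathbb E[Z_i\mid\mathcal F_i]\ge-\mu$.

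Let $q=\max I\le s-1$. By (B1), the weights $1/\epsilon(i)$ are non-decreasing. Summation by parts gives, on every path,
$$\sum_{i\in I}Z_i=\frac{v_r}{\epsilon(r)}+\sum_{i=r+1}^{q}v_i\Big(\frac1{\epsilon(i)}-\frac1{\epsilon(i-1)}\Big)-\frac{v_{q+1}}{\epsilon(q)}\le\frac\mu{\epsilon(q)}\le\frac\mu\theta.$$
Taking expectations yields $\mathbb EN_0\le\mu/\theta+\mu\,\mathbb E(N_1+N_2)$. Lemma 4.2 with $\epsilon_*=\gamma^2/1000$ now gives
$$\frac{\mathbb E|I|}{\ell}\le\frac14+(\mu+1)\Big[2H(4X)\big(X^{-3/4}+p(X)\big)+\frac{4\sqrt{nX}\,(4X)^{1/5}}{\gamma X^{3/4}}\Big].$$
The bracket tends to zero as $X\to\infty$, so $\mathbb E|I|\le\ell/2$ for $X\ge X_1$. Without a promotion we have $|I|=\ell$, and Markov's inequality proves the claim. •

For $X\ge X_1$, let $E_X$ be the event that $2X\le\tilde x(s)<4X$. It is empty unless $X\le s$, because $x(s)\le n+s$. On $E_X$, no promotion occurs in the $X/2$ instants preceding $s$. These instants lie in $[s/2,s)$ and contain $\lfloor X/(2\ell)\rfloor$ disjoint blocks of length $\ell$. On $E_X$, each block begins in a state covered by the Claim. Conditioning successively on the blocks, we obtain
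$$\mathbb P(E_X)\le2\cdot2^{-X/(2\ell)}\le2\cdot2^{-X\theta/(16\mu)}+2\cdot2^{-X^{1/4}/4}.$$
Summing over powers of two gives
$$\mathbb E\tilde x(s)\le K+\sum_X4X\,\mathbb P(E_X)\le C\mu/\theta+K.\quad\bullet$$

We can now state the main result.

**Theorem 5.1.** *Let Assumption 5.1 hold and run Algorithm 2. For every $t\ge4$, with $\delta=\epsilon(\lfloor t/4\rfloor)+1/t$,*
$$\mathrm{err}(t)\le\frac C\gamma\sqrt{n\mu\delta}+K\delta ,$$
*where $C$ is absolute and $K$ depends only on $n,\gamma,\mu$. If moreover $\epsilon(t)\to0$, then (1) holds.*

**Proof:** If $\delta>\gamma^2/1000$, the bound is trivial for $K\ge1000/\gamma^2$. Otherwise Lemma 5.1 applies to every $s\in(\lceil t/2\rceil,t]$. Lemma 4.4 with $M=C\mu+K\delta$ then gives the bound. Statement (1) follows as in Theorem 4.1. •

## 6. LOWER BOUNDS

In this section, $\mathcal D=\mathcal A=\{0,\dots,n-1\}$ and the noise is $N(0,\sigma^2)$ with $\sigma\ge0$. Let $U(0,a)=0$. For $i\ge1$, let $U(i,i)=-\Delta$ and $U(i,a)=\Delta$ when $a\ne i$. Then $BR(a)=\{a\}$. Reading $\Delta/0$ as $\infty$, concavity of the error function gives
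$$\gamma=\operatorname{erf}\big(\Delta/(2\sigma)\big)\ge\tfrac12\min\{1,\Delta/\sigma\}.\tag{6}$$

For a sequence $\lambda$ with values in $[0,1/2]$, the attacker $\mathcal M(\lambda)$ starts at $0$ and *moves* at the end of instant $t$ with probability $\lambda(t)$, independently of everything else. A move leads from $0$ to a uniform nonzero attack, and from any nonzero attack to $0$. This is an irreducible Markov attacker satisfying (B2) with $\mu=1$. Moreover,
$$\mathbb P(a(t)=0)=\tfrac12+\tfrac12\prod_{r<t}(1-2\lambda(r))\ge\tfrac12 .$$
Fix any defense algorithm and let $\mathrm{err}_\lambda$ denote its error against $\mathcal M(\lambda)$.

**Lemma 6.1.** *Let $s=t-y\ge0$ with $y\ge1$, and let $\lambda,\lambda'$ agree before $s$. Suppose that $\sum_{r=s}^{t-1}\lambda(r)\le1/2$ and $\Lambda\triangleq\sum_{r=s}^{t-1}\lambda'(r)\le1/2$. Put $h=\max_{s\le r\le t}\mathrm{err}_\lambda(r)$. If $h\le1/16$ and $yh\le n/(512\gamma^2)$, then $\mathrm{err}_{\lambda'}(t)\ge\Lambda/8$.*

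**Proof:** Let $P_0$ be the law up to time $t$, given $a(s)=0$ and no move at the instants $s,\dots,t-1$. Let $P_{i,r}$ be the law given $a(s)=0$ and a single move in that period, at instant $r$ and to attack $i$. These laws are the same for $\lambda$ and $\lambda'$.

Under $\lambda$, the event defining $P_0$ has probability at least $1/4$. Hence $P_0(d(r)\ne0)\le4h$ for $s\le r\le t$. Let $\nu_i$ be the expected number of deployments of $i$ in $[s,t)$ under $P_0$. Then $\sum_{i\ge1}\nu_i\le4yh$.

Attacks $0$ and $i$ differ only at defense $i$. We bound the total variation distance between the laws of $d(t)$ under $P_0$ and $P_{i,r}$ in two ways. Coupling the runs until $i$ is deployed gives the bound $\min\{1,\nu_i\}\le\sqrt{\nu_i}$. For $\sigma>0$, the chain rule bounds the relative entropy by $2\Delta^2\nu_i/\sigma^2$, and Pinsker's inequality gives the bound $(\Delta/\sigma)\sqrt{\nu_i}$; see [8] for both tools.

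By (6), the distance is at most $2\gamma\sqrt{\nu_i}$. Its average over $i$ is at most $2\gamma\sqrt{4yh/(n-1)}\le1/4$. Therefore
$$\frac1{n-1}\sum_{i\ge1}P_{i,r}(d(t)=0)\ge1-4h-\frac14\ge\frac12.$$
Under $P_{i,r}$, the choice $d(t)=0$ is an error. Under $\lambda'$, the event that $a(s)=0$ and the only move occurs at $r$ has probability at least $\lambda'(r)/4$. Summing over $r$ completes the proof. •

Call $\epsilon$ *regular* if it is at most $1/2$, is non-increasing and tends to zero, and $t\epsilon(t)$ is non-decreasing and eventually at least one. Examples are $\min\{1/2,t^{-\beta}\}$ with $0<\beta\le1$.

**Theorem 6.1.** *For the system above, every defense algorithm has the following properties.*

*(a) If $\epsilon$ is regular, then*
$$\limsup_{t\to\infty}\frac{\mathrm{err}_\epsilon(t)}{\gamma^{-1}\sqrt{n\epsilon(t)}}\ge2^{-7}.$$
*This holds even if the algorithm knows $U$, $\sigma$, $\epsilon$ and the attacker's rule.*

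*(b) Let $\epsilon$ be regular, $\mu\ge1$ and $\alpha>0$. Suppose that $\mathrm{err}_{\epsilon/\mu}(t)\le\alpha\gamma^{-1}\sqrt{n\epsilon(t)/\mu}$ for all large $t$. Then for each large $t$ there is an attacker with exploration rate $\epsilon$, satisfying Assumption 5.1 with constant $\mu$, against which*
$$\mathrm{err}(t)\ge\frac{2^{-14}}{\alpha\gamma}\sqrt{n\mu\epsilon(t)}.$$

*(c) There is a sequence $\lambda(t)\to0$ for which $\mathrm{err}_\lambda(t)$ does not tend to zero.*

**Proof:** We begin with (b). Let $y=\lfloor\sqrt{n\mu/\epsilon(t)}/(1024\alpha\gamma)\rfloor$. Then $y\to\infty$, $y=O(\sqrt t)$ and $y\epsilon(t)\to0$. For large $t$, regularity gives $\epsilon(t)\le\epsilon(r)\le2\epsilon(t)$ on $[t-y,t]$.

Let $\lambda=\epsilon/\mu$, and let $\lambda'$ equal $\epsilon$ on $[t-y,t)$ and $\lambda$ elsewhere. Then $h\le\alpha\gamma^{-1}\sqrt{2n\epsilon(t)/\mu}$, so the hypotheses of Lemma 6.1 hold for large $t$. The lemma gives $\mathrm{err}_{\lambda'}(t)\ge y\epsilon(t)/8$, which implies the stated bound. Finally, $\mathcal M(\lambda')$ can be realized by exploring at rate $\epsilon$ and then moving with probability $\lambda'/\epsilon\ge1/\mu$. By Remark 5.1, this attacker satisfies (B2).

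For (a), take $\mu=1$, so that $\lambda'=\lambda=\epsilon$. Every $\alpha$ larger than the limit superior then satisfies $\alpha\ge2^{-14}/\alpha$.

For (c), suppose that $\mathrm{err}_\lambda(t)\to0$ whenever $\lambda(t)\to0$. Start with $\lambda^0\equiv0$ and $t_0=0$. Assume that $\lambda^{k-1}$ vanishes from $t_{k-1}$ on. Its error tends to zero, so we can choose $t_k>t_{k-1}+k$ for which the conditions on $h$ in Lemma 6.1 hold with $\lambda=\lambda^{k-1}$, $t=t_k$ and $y=k$.

Let $\lambda^k$ equal $1/(2k)$ on $[t_k-k,t_k)$ and $\lambda^{k-1}$ elsewhere. The lemma gives $\mathrm{err}_{\lambda^k}(t_k)\ge1/16$. The pointwise limit $\lambda$ of these sequences tends to zero and agrees with $\lambda^k$ before $t_k$. Hence $\mathrm{err}_\lambda(t_k)\ge1/16$ for all $k$, a contradiction. •

**Remark 6.1.** For regular $\epsilon$ and large $t$, we have $\delta\le8\epsilon(t)$ in Theorem 5.1, and also in Theorem 4.1 with $\eta=\epsilon$. Part (a) thus matches the leading term of Theorem 4.1, and that of Theorem 5.1 for $\mu=1$, up to absolute constants. Part (b) shows that an algorithm which is rate-optimal at $\epsilon/\mu$ must pay the factor $\sqrt\mu$ at $\epsilon$.

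The attacker in (c) satisfies (B2), so (B1) cannot be omitted. It can also be viewed as exploring at the non-increasing, diminishing rate $\sup_{r\ge t}\lambda(r)$ and sometimes declining to move. So (B2) cannot be omitted either. •

## 7. DISCUSSION AND CONCLUSIONS

We have bounded the probability of missing the best response at each instant, under arbitrary i.i.d. noise. The restarted algorithm needs an upper bound on the exploration rate and nothing else about the attacker. The self-tuning algorithm needs no such bound and relies on Assumption 5.1 instead. For regular rates and Gaussian or zero noise, both have optimal leading terms in the sense of Remark 6.1.

The constant $K$ is large and has not been optimized, so the leading terms dominate only for small $\delta$. The lower bounds are worst-case, and particular utility functions may allow faster tracking. The attackers which show that (B2) and the factor $\sqrt\mu$ are needed use time-dependent rules. We have not settled whether either can be removed for Markov attackers.
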